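\documentclass[leqno]{article}
\usepackage{a4wide,amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textbf{Can tilted interfaces make classical Schwarz methods converge
for time-harmonic elastic waves?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show at the continuous level that the classical Schwarz method, with
Dirichlet transmission conditions and no acceleration, can converge for
time-harmonic elastic waves, although it is known to diverge on two half-planes
with a small overlap. If the subdomains are overlapping cones with a common
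apex, and the medium is constant along the rays from the apex, the alternating
method with compactly supported data converges locally at every frequency
$\omega$. In three dimensions the convergence is geometric, with a factor
independent of $\omega$, after a delay of $O(\log^2\omega)$ iterations. On a
bounded domain with an absorbing layer and the apex outside, if the medium is
smooth along the rays and satisfies a Herglotz condition, both the alternating
and the parallel method reduce the error by $O(\omega^{-\infty})$ in a number of
iterations independent of $\omega$. The same holds for parallel interfaces when
the medium varies smoothly and strictly monotonically along them. Anisotropy,
cross points and any number of subdomains are allowed.
\end{abstract}

\section{Mathematical model}\label{sec:1}

Seismic imaging in the frequency domain requires many solutions of the elastic
wave equation
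\begin{equation}\label{eq:navier}
 -\nabla\cdot(\C\nabla u)-\omega^2(\rho+\ii\sigma)u=f,
\end{equation}
and the size of these problems makes domain decomposition attractive. Here $u$
is the displacement, $\omega>0$ the frequency, $\rho$ the density, $\sigma\ge0$
a damping coefficient, and $\C$ a real elasticity tensor with the usual
symmetries. The coefficients are bounded and measurable, $\rho$ is uniformly
positive, and $\C$ is uniformly positive on symmetric matrices. The Navier
equations correspond to
$\C\xi=\mu(\xi+\xi^T)+\lambda(\operatorname{tr}\xi)I$ with constant
coefficients.

The elastic body $\E$ is either $\R^d$ or the half-space $\{x_d>0\}$ with a
traction-free surface, and $d\ge2$. For an open set $O\subset\R^d$, let $V(O)$
be the closure in $H^1(\E;\mathbb C^d)$ of the restrictions of
$C_c^\infty(O;\mathbb C^d)$. We pose \eqref{eq:navier} in $V:=V(\Omega)$, for an
open set $\Omega$, using the symmetric bilinear form
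\[
 a(u,v)=\int_\E \C\nabla u:\nabla v-\omega^2(\rho+\ii\sigma)\,u\cdot v .
\]
We write $\|\cdot\|$ for the $L^2$ norm of functions, and
$\|v\|_\omega^2=\|\nabla v\|^2+\omega^2\|v\|^2$. Norms of forms and operators
refer to $\|\cdot\|_\omega$ and its dual unless stated otherwise. Korn's
inequality \cite{Nitsche} gives
\begin{equation}\label{eq:korn}
 \int_\E\C\nabla v:\nabla\bar v\ge c\|\nabla v\|^2,\qquad v\in V .
\end{equation}

Brunet, Dolean and Gander \cite{BDG1,BDG2} analyzed the classical Schwarz method
for the Navier equations on two half-planes. With $C_p$ and $C_s$ the two wave
speeds, it stagnates on the Fourier modes $|k|\le\omega/C_p$, and for small
overlap it diverges on $\omega/C_p<|k|<\omega/C_s$. Stagnation also occurs for
the Helmholtz equation, and since Despr\'es \cite{Despres} the remedy has been
to give up Dirichlet transmission conditions. The survey \cite{GZ} describes
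this development, and also the damping supplied by absorbing outer boundaries.
For elastic waves on two half-planes, absorbing transmission conditions give
convergence away from two cut-off modes if the overlap is large enough
\cite{BDG2}. Impedance conditions are analyzed in \cite{Gong} for the Helmholtz
equation and in \cite{Cen} for Maxwell's equations. Closest to our second
theorem is \cite{Galkowski}: for the Helmholtz equation with a smooth
nontrapping speed, and with perfectly matched layers (PML) as transmission
conditions, the error is $O(\omega^{-\infty})$ after a bounded number of
iterations.

Two results on the Helmholtz equation suggest that Dirichlet data need not be
abandoned. Multiple scattering iterations between convex obstacles, which can be
read as Schwarz iterations on their complements, have a high-frequency rate
governed by periodic rays \cite{ER}. In the half-space matching method, complex
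scaling turns a coupled system for Dirichlet traces on non-parallel lines into
one of dissipative type \cite{HSM}.

We therefore keep the algorithm of \cite{BDG1} and change the geometry. For
conical decompositions of media that are constant along rays,
Theorem~\ref{th:all} shows that the alternating iteration is equivalent, at
every frequency, to the one for a positive definite problem. For bounded domains
with an absorbing layer, under a smoothness and a monotonicity condition along
the interfaces, Theorem~\ref{th:high} gives the $O(\omega^{-\infty})$ behavior of
\cite{Galkowski} for elastic waves, with Dirichlet transmission conditions. To
our knowledge both results are new even for the Helmholtz equation.

\section{Classical Schwarz algorithm}\label{sec:2}

Our interfaces follow the orbits of one of two flows $F_t$ on a set $M$, with
generator $X$:
\[
\begin{array}{lllll}
 \text{conical case:}& M=\R^d\setminus\{0\},& F_tx=\ee^tx,& X=x,&\kappa=1,\\
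 \text{parallel case:}& M=\R^d,& F_tx=x+te_1,& X=e_1,&\kappa=0.
\end{array}
\]
Both flows preserve $\E$. Let $K_1,\dots,K_N$ be open unions of orbits that
cover $M$. For $\Omega\subset M$ we put $\Omega_j=\Omega\cap K_j$ and
$V_j=V(\Omega_j)$. No regularity or connectedness of these sets is needed. We
fix smooth functions $\chi_j,\tilde\chi_j:M\to[0,1]$, constant on orbits and
supported in $K_j$, with $\sum_j\chi_j=1$ and $\tilde\chi_j=1$ on
$\supp\chi_j$. We consider two settings.
\begin{itemize}
\item[(U)] We are in the conical case, $\Omega$ is a cone, $\sigma=0$, and
$\C,\rho$ are constant along rays. The choice $\Omega=M$ gives
$V=H^1(\E;\mathbb C^d)$.
\item[(B)] We are in either case, and $\overline\Omega$ is a compact subset of
$M$.
\end{itemize}

A subdomain step solves \eqref{eq:navier} in $\Omega_j$ with the current
approximation as Dirichlet data. It replaces the error $e\in V$ by $Q_je$, where
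\[
 Q_je-e\in V_j,\qquad a(Q_je,v)=0\quad\text{for all }v\in V_j .
\]
In particular $Q_j$ vanishes on $V_j$. The alternating method visits the
subdomains in turn, and the parallel method glues simultaneous solves with the
$\chi_j$. Their error operators $T$, and functions $\vartheta_j$ that we
associate with them, are
\[
\begin{array}{lll}
 \text{alternating:}& T=Q_N\cdots Q_1,&\vartheta_j=\chi_1+\dots+\chi_j,\\
 \text{parallel:}& T=\sum_j\chi_jQ_j,&\vartheta_j=\tilde\chi_j .
\end{array}
\]
In setting (U), $T$ always denotes the alternating operator. We let $\Theta$ be
the set of the functions $1$, $\vartheta_j$ and $1-\vartheta_j$.

In place of the Fourier transform we use complex scaling along the orbits
\cite{AC,Hunziker}. For the rest of this section, assume that each coefficient
$\mathsf c\in\{\C,\rho,\sigma\}$ has an extension $\mathsf c(z,x)$, holomorphic
in a strip $|\im z|<\tau$, such that $\mathsf c(0,x)=\mathsf c(x)$ and
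$\mathsf c(z+t,x)=\mathsf c(z,F_tx)$ for real $t$, and such that $\mathsf c$,
$\partial_z\mathsf c$, $\partial_z^2\mathsf c$ are bounded. In (U) we take
$\mathsf c(z,x)=\mathsf c(x)$ and $\tau=\infty$. In (B) the assumption will be
arranged by approximation. Constants in this section depend only on these
bounds, on $d$ and on \eqref{eq:korn}, and not on $\tau$, $\omega$ or the
decomposition.

A \emph{profile} is a smooth function $\psi:M\to\mathbb C$ such that all
$|X|^{|\alpha|}\partial^\alpha\psi$ are bounded, $\sup|\im\psi|<\tau$ and
$\sup|X||\nabla\psi|<\frac12$. In (B) we also require compact support in
$\Omega$. We put
\[
 |\psi|_*=\sup|\psi|+\sup|X||\nabla\psi|,\qquad
 J_\psi=1+X\cdot\nabla\psi,\qquad G_\psi=(I+X\otimes\nabla\psi)^{-1},
\]
\begin{equation}\label{eq:apsi}
 a_\psi(u,v)=\int_\E \ee^{d\kappa\psi}J_\psi\Big[\ee^{-2\kappa\psi}\,
 \C(\psi,x)(\nabla u\,G_\psi):(\nabla v\,G_\psi)
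 -\omega^2(\rho+\ii\sigma)(\psi,x)\,u\cdot v\Big].
\end{equation}
This form is symmetric and depends holomorphically on $\psi$, and $a_0=a$.
Moreover
\begin{equation}\label{eq:lip}
 \|a_\psi\|\le C,\qquad \|a_\psi-a_{\psi'}\|\le C|\psi-\psi'|_*
 \qquad\text{if }|\psi|,|\psi'|\le2 .
\end{equation}
For a real profile $\phi$, the map $\Phi_\phi(x)=F_{\phi(x)}x$ is a bi-Lipschitz
diffeomorphism of $M$ which preserves $\Omega$ and every orbit. Thus
$U_\phi v=v\circ\Phi_\phi$ is an isomorphism of $V$ and of each $V_j$. Since
$D\Phi_\phi=\ee^{\kappa\phi}(I+X\otimes\nabla\phi)$, a real change of variables
gives, for complex $\psi$ and small real $\phi$,
\begin{equation}\label{eq:change}
 a_{\psi\circ\Phi_\phi+\phi}(U_\phi u,U_\phi v)=a_\psi(u,v).
\end{equation}

We call $\psi$ \emph{regular} if $a_\psi$ defines an isomorphism $W\to W'$ for
each $W\in\{V,V_1,\dots,V_N\}$, and we denote by $\Lambda(\psi)$ the largest
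norm of the inverses. Regularity is an open condition. The operators $Q_j(\psi)$
and $T(\psi)$ built from $a_\psi$ are holomorphic in regular $\psi$, and
$\|Q_j(\psi)\|\le C\Lambda(\psi)$ for $|\psi|\le2$.

The main idea is to let the profile change \emph{during} an iteration. For two
profiles $\psi,\psi'$, put $\psi^{[j]}=\psi+\vartheta_j(\psi'-\psi)$. If these
are regular profiles, define
\[
 T(\psi',\psi)=Q_N(\psi^{[N]})\cdots Q_1(\psi^{[1]})\qquad\text{or}\qquad
 T(\psi',\psi)=\textstyle\sum_j\chi_jQ_j(\psi^{[j]})
\]
for the alternating and the parallel method respectively. Note that
$T(\psi,\psi)=T(\psi)$. Fix a constant profile $\psi_b$, so that $\psi_b=0$ in
(B). A chain of profiles $\psi_k=\psi_b+\ii\phi_k$, $0\le k\le n$, with real
$\phi_k$, is \emph{admissible} if
\[
 \psi_b+\ii s\big(\phi_{k-1}+\vartheta_j(\phi_k-\phi_{k-1})\big)
\]
is a regular profile for all $j$, all $k\ge1$ and all $s\in[0,1]$.

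\begin{lemma}[Independence of the path]\label{le:path}
The product $T(\psi_n,\psi_{n-1})\cdots T(\psi_1,\psi_0)$ is the same for all
admissible chains with the same $\psi_b$, $n$, $\psi_0$ and $\psi_n$.
\end{lemma}
\begin{proof}
Let $\phi,\phi'$ be small real profiles. Put
$\phi^{[j]}=\phi+\vartheta_j(\phi'-\phi)$, $\phi^{[0]}=\phi$ and
$U_j=U_{\phi^{[j]}}$, and write $Q_j=Q_j(\psi_b)$. By \eqref{eq:change},
$Q_j(\psi_b+\phi^{[j]})=U_jQ_jU_j^{-1}$.

Suppose that two real profiles agree outside $\supp\tilde\chi_j$. The maps
$\Phi$ act orbit by orbit, so their inverses also agree there. The difference of
the two operators $U^{-1}$ then maps $C_c^\infty(\Omega)$ into
$C_c^\infty(\Omega_j)$. Hence it maps $V$ into $V_j$, and it is annihilated by
$Q_j$.

For the alternating method this gives $U_jQ_jU_j^{-1}=U_jQ_jU_{j-1}^{-1}$, and
the product over $j$ telescopes. For the parallel method it gives
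$U_jQ_jU_j^{-1}=U_jQ_jU_0^{-1}$, and we have
$\chi_jU_j=\chi_jU_{\phi'}=U_{\phi'}\chi_j$. In both cases
\[
 T(\psi_b+\phi',\psi_b+\phi)=U_{\phi'}T(\psi_b)U_\phi^{-1}.
\]
Now replace each $\psi_k$ by $\psi_b+z\phi_k$. By admissibility, the product in
the lemma is holomorphic in $z$ near the segment $[0,\ii]$. For small real $z$
it equals $U_{z\phi_n}T(\psi_b)^nU_{z\phi_0}^{-1}$, which does not involve the
intermediate profiles. The identity theorem gives the claim at $z=\ii$.
\end{proof}

Each solve can thus lift the profile above its own subdomain. This is a
counterpart, in an imaginary direction, of tent pitching for the wave equation,
whose relation to Schwarz waveform relaxation is explained in \cite{CGM}. The
next lemma produces regular profiles where there is no coercivity.

\begin{lemma}[Cost of a deformation]\label{le:cost}
There are $\epsilon_0,C>0$ with the following property. Let $\psi_0,\psi_1$ be
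profiles with $|\psi_0|_*,|\psi_1|_*\le\epsilon_0$, and let $|X|\le L$ on the
support of $\phi:=\psi_1-\psi_0$. If $\psi_0$ is regular, then so is $\psi_1$,
and
\[
 \Lambda(\psi_1)\le C\Lambda(\psi_0)\exp(C\omega L\sup|\phi|).
\]
\end{lemma}
\begin{proof}
Fix $W\in\{V,V_1,\dots,V_N\}$. By \eqref{eq:korn} and \eqref{eq:lip}, for small
$\epsilon_0$ every profile with $|\psi|_*\le\epsilon_0$ satisfies
\begin{equation}\label{eq:garding}
 \re a_\psi(v,\bar v)\ge c\|v\|_\omega^2-C_1\omega^2\|v\|^2 .
\end{equation}
Suppose that $a_\psi$ has an inverse $S:W'\to W$, and put
$y=1+\omega^2\|S\|_{L^2\to L^2}$. Let $S^+$ be the inverse of the coercive form
$a_\psi(u,v)+C_1\omega^2\int u\cdot v$. The identity
$S=S^++C_1\omega^2S^+S^++C_1^2\omega^4S^+SS^+$ shows that
\begin{equation}\label{eq:y}
 cy\le\|S\|\le Cy,\qquad \|\nabla Sf\|\le C\omega^{-1}y\|f\|\quad(f\in L^2).
\end{equation}

We next derive an identity of Rellich type. Let $u=Sf$ and $v=Sg$ with
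$f,g\in L^2$, and let $\xi$ be the real or the imaginary part of $\phi/J_\psi$.
For small real $t$, put $U_t=U_{t\xi}$ and
$\tilde\psi_t=\psi\circ\Phi_{t\xi}+t\xi=\psi+tJ_\psi\xi+O(t^2)$, the remainder
being measured in $|\cdot|_*$. By \eqref{eq:change} and symmetry,
\[
 (a_{\tilde\psi_t}-a_\psi)(U_tu,v)=a_\psi(u,U_t^{-1}v)-a_\psi(U_tu,v)
 =\int f\cdot(U_t^{-1}v-v)-\int g\cdot(U_tu-u).
\]
As $t\to0$, we have $U_tu\to u$ in $H^1$. Also
$t^{-1}(U_t^{\pm1}w-w)\to\pm\xi\,(X\cdot\nabla)w$ in $L^2$ for every $w\in V$,
because $\xi X$ is bounded. Divide by $t$ and pass to the limit. The derivative
$a'_\psi[\cdot]$ of $a_\psi$ with respect to $\psi$ is complex linear, so the
two choices of $\xi$ combine to give
\begin{equation}\label{eq:rellich}
 a'_\psi[\phi](u,v)=-\int\frac{\phi}{J_\psi}
 \big(f\cdot(X\cdot\nabla)v+g\cdot(X\cdot\nabla)u\big).
\end{equation}

Apply this along $\psi_s=\psi_0+s\phi$, as long as the inverse $S_s$ exists.
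Since $\frac{d}{ds}\int g\cdot S_sf=-a'_{\psi_s}[\phi](S_sf,S_sg)$ and
$|J_\psi|\ge\frac12$, \eqref{eq:y} and \eqref{eq:rellich} give
$|y'(s)|\le C\omega L\sup|\phi|\;y(s)$ almost everywhere. By Gronwall's lemma
and \eqref{eq:y}, $\|S_s\|$ satisfies the asserted bound uniformly in $s$. A
Neumann series then continues $S_s$ up to $s=1$.
\end{proof}

\section{Convergence at all frequencies}\label{sec:3}

In this section we are in setting (U), and $B_L$ is the ball of radius $L$ about
the apex. Outgoing solutions are selected by limiting absorption: we denote by
$u_\varepsilon$ and $u_\varepsilon^n$ the solution and the alternating iterates
for the frequency $\omega\ee^{\ii\varepsilon}$, and let
$\varepsilon\downarrow0$. They can also be selected by a PML. Fix a smooth
$\eta_0:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$,
and put
\[
 \eta(x)=\eta_0(|x|/L),\qquad \theta_0=\frac{\epsilon_1}{1+\omega L},\qquad
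 \psi_P=\ii\theta_0(1-\eta).
\]
Here $\epsilon_1>0$ is small and depends only on the medium and the
decomposition. The form $a_{\psi_P}$ describes \eqref{eq:navier} in $B_L$,
surrounded by an untruncated radial PML.

We compare the iteration with the alternating operator $T_*$ of the
\emph{positive definite} form
\[
 a_*(u,v)=\int_\E\C\nabla u:\nabla v+\omega^2\rho\,u\cdot v .
\]
A dilation shows that the spectrum of $T_*$, and its norm $q_*\le1$ for the
energy norm $\|v\|_E=a_*(v,\bar v)^{1/2}$, do not depend on $\omega$.

\begin{theorem}[Convergence on conical decompositions]\label{th:all}
In setting (U), let $\omega,L>0$, and let $f\in L^2$ and $u^0\in V$ vanish
outside $B_L$. Then $u_\varepsilon$ and $u^n_\varepsilon$ have limits $u$ and
$u^n$ in $H^1(B_L\cap\E)$, and the following hold.
\begin{itemize}
\item[(a)] $u^n\to u$ in $H^1(B_L\cap\E)$ as $n\to\infty$.
\item[(b)] If $d\ge3$, or if $d=2$ and $\Omega$ misses a ray contained in
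$\overline\E$, then $q_*<1$. With $q=\max\{q_*,\frac12\}$ and a constant $C$
independent of $\omega$, $L$, $n$ and the data,
\[
 \|u-u^n\|_{\omega,B_L}\le\exp\big(C\log^2(2+\omega L)\big)\,q^n\,
 \big(\|f\|_{V'}+\|u^0\|_\omega\big).
\]
\item[(c)] The profile $\psi_P$ is regular, and $T(\psi_P)$ has the same nonzero
spectrum as $T_*$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: regular profiles.} For a constant $\theta\in(0,\frac\pi2]$,
\[
 -\im\big(\ee^{-\ii(d-1)\theta}a_{\ii\theta}(v,\bar v)\big)
 =\sin\theta\;a_*(v,\bar v)\ge c\,\theta\|v\|_\omega^2 .
\]
By \eqref{eq:lip} and the Lax--Milgram lemma, there is $c_0>0$ such that
\begin{equation}\label{eq:reg1}
 \text{every profile with }|\psi-\ii\theta|_*\le c_0\theta
 \text{ is regular, with }\Lambda(\psi)\le C/\theta .
\end{equation}
The norm $|\eta|_*$ does not depend on $L$, and $\omega L\theta_0\le\epsilon_1$.
For small $\epsilon_1$, Lemma~\ref{le:cost} with $\psi_0=\ii\theta$ therefore
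shows that
\begin{equation}\label{eq:reg2}
 \ii\theta-\ii s\vartheta\eta\text{ is regular, with }\Lambda\le C/\theta,
 \quad\text{for }0<\theta\le2\theta_0,\ 0\le s\le\theta_0,\ \vartheta\in\Theta .
\end{equation}
In particular $\psi_P$ is regular. We write $T_P=T(\psi_P)$.

\emph{Step 2: limiting absorption.} Let $S(\psi)$ be the inverse of $a_\psi$ on
$V$. The form for the frequency $\omega\ee^{\ii\varepsilon}$ is
$\ee^{-\ii(d-2)\varepsilon}a_{\ii\varepsilon}$. For
$0<\varepsilon\le\theta_0$, put $\psi=\ii\varepsilon+z(1-\eta)$ and
\[
 e(z)=T(\psi)^n\big(\ee^{\ii(d-2)\varepsilon}S(\psi)f-u^0\big),
 \qquad\text{so that}\quad e(0)=u_\varepsilon-u_\varepsilon^n .
\]
By \eqref{eq:reg2}, $e$ is holomorphic near the segment $[0,\ii\theta_0]$. For
small real $z$, the map $\Phi_{z(1-\eta)}$ is the identity on $B_L$, which
contains the supports of the data. Thus \eqref{eq:change} gives
$e(z)=U_{z(1-\eta)}e(0)$, and the restriction of $e(z)$ to $B_L$ does not depend
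on $z$. Take $z=\ii\theta_0$ and let $\varepsilon\to0$, using that $\psi_P$ is
regular. The case $n=0$ shows that $u$ exists, and then so does $u^n$, with
\begin{equation}\label{eq:err}
 u-u^n=T_P^{\,n}\big(S(\psi_P)f-u^0\big)\quad\text{in }B_L .
\end{equation}

\emph{Step 3: climbing to the positive definite problem.} Put
$c_1=c_0/\max_{\vartheta\in\Theta}|\vartheta|_*$ and
$\theta_{k+1}=\min\{(1+c_1)\theta_k,\frac\pi2\}$. Let $m$ be the first index
with $\theta_m=\frac\pi2$, so that $m\le C\log(2+\omega L)$. Since
$a_{\ii\pi/2}=\ii^{d-2}a_*$, we have $T(\ii\theta_m)=T_*$. Consider the list
\[
 \psi_P,\ \ii\theta_0,\ \ii\theta_1,\ \dots,\ \ii\theta_m .
\]
We claim that every chain which at each step stays in place or moves to a
neighbor in this list is admissible, with $\psi_b=\ii\theta_0$. For steps
involving $\psi_P$, the profiles to be checked are
$\ii\theta_0-\ii s\theta_0\vartheta\eta$ with $s\in[0,1]$ and
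$\vartheta\in\Theta$, and \eqref{eq:reg2} applies. For a step between
$\ii\theta_k$ and $\ii\theta_{k+1}$, in either direction, they are
\[
 \ii\theta+\ii s\vartheta(\theta_{k+1}-\theta_k),\qquad
 \theta=(1-s)\theta_0+s\theta_k\ge s\theta_k .
\]
Their distance from $\ii\theta$ is at most
$sc_1\theta_k|\vartheta|_*\le c_0\theta$, and \eqref{eq:reg1} applies. It also
applies to a step that stays at a constant. This proves the claim, and shows
that the operator of every such step has norm at most $(C/\theta_0)^N$.

Let $Y$ be the product of the $m+1$ steps going up the list, let $Z$ be the
product of the $m+1$ steps going down, and put $\ell=2m+2$.
Lemma~\ref{le:path} gives the exact identities
\begin{equation}\label{eq:fact}
 T_P^{\,n+\ell}=ZT_*^nY\quad(n\ge0),\qquad YZ=T_*^\ell,\qquad
 YT_P=T_*Y,\qquad T_PZ=ZT_* .
\end{equation}

\emph{Step 4: conclusion.} For $z\ne0$ outside the spectrum of $T_*$,
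\eqref{eq:fact} shows that
\[
 \sum_{k=0}^{\ell-1}z^{-k-1}T_P^{\,k}+z^{-\ell}Z(z-T_*)^{-1}Y
\]
is a two-sided inverse of $z-T_P$. Exchanging the roles of the two operators
proves (c).

For $a_*$, the $Q_j$ are the orthogonal projections onto $V_j^\perp$
\cite{Lions}. By Halperin's theorem \cite{Halperin}, the powers of a finite
product of orthogonal projections converge strongly to the projection onto the
intersection of their ranges. This intersection is $\{0\}$, because
$C_c^\infty(\Omega)\subset\sum_jV_j$. By \eqref{eq:fact}, $T_P^{\,n}\to0$
strongly, and (a) follows from \eqref{eq:err}.

Under the assumption of (b), Hardy's inequality $\|v/|x|\|\le C\|\nabla v\|$
holds on $V$; for $d=2$ it follows from Poincar\'e's inequality on circles.
Hence $\chi_je\in V_j$ and $\|\chi_je\|_E\le C\|e\|_E$ for $e\in V$. We now use
the classical argument. Put $e_0=e$, $e_j=Q_je_{j-1}$ and
$\Delta^2=\sum_j\|e_j-e_{j-1}\|_E^2=\|e\|_E^2-\|T_*e\|_E^2$. Since
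$e_j\perp V_j$,
\[
 \|e\|_E^2=\sum_ja_*(e-e_j,\chi_j\bar e)\le CN^{3/2}\Delta\|e\|_E ,
\]
and so $q_*<1$. By \eqref{eq:fact} for $n\ge\ell$, and by the bound on single
steps for $n<\ell$, we get $\|T_P^{\,n}\|\le C(C/\theta_0)^{N\ell}q^{n-\ell}$.
Both $\ell$ and $\log(C/\theta_0)$ are at most $C\log(2+\omega L)$, and
$\|S(\psi_P)\|\le C/\theta_0$. Inserting these bounds into \eqref{eq:err} proves
(b).
\end{proof}

In case (b), an error of size $\epsilon$ relative to the data is therefore
reached in $O(\log^2(2+\omega L)+\log\epsilon^{-1})$ iterations. The overlap
angle may be arbitrarily small, although the constants depend on it.

\begin{corollary}[Two subdomains]\label{co:two}
In Theorem~\ref{th:all}, let $N=2$. Then the spectrum of $T(\psi_P)$ is real and
lies in $[0,q_*^2]$. The parallel iteration of \cite{BDG1}, in which each
subdomain takes its Dirichlet data from the previous iterate of the other,
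converges in $H^1(B_L\cap\Omega_j\cap\E)$ when started from $u^0$. In particular
it converges in this sense, at every frequency, for the Navier equations in
$\R^2$ decomposed into two opposite sectors of opening $\pi+\alpha$,
$0<\alpha<\pi$.
\end{corollary}
\begin{proof}
The nonzero spectrum of $T_*=Q_2Q_1$ is that of $Q_1Q_2Q_1=T_*^*T_*$, where the
adjoint refers to the energy norm. This gives the first claim. The error of the
parallel iteration on $\Omega_j$ is obtained by applying $Q_1$ and $Q_2$
alternately, ending with $Q_j$. Step 2 applies to any such product. With the
profile $\psi_P$, the product is a power of $Q_2Q_1$ or of $Q_1Q_2$, followed by
at most one bounded factor, and both powers tend to zero strongly.
\end{proof}

For parallel interfaces, the spectrum computed in \cite{BDG1} leaves the unit
disk. On cones, with the PML, it is that of a positive definite problem.

\section{Convergence at high frequencies}\label{sec:4}

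We turn to setting (B) and to heterogeneous media. We no longer assume
analyticity, and instead make the following assumptions.
\begin{itemize}
\item[(B1)] $(X\cdot\nabla)^k\mathsf c$ is bounded for all $k$ and all
$\mathsf c\in\{\C,\rho,\sigma\}$.
\item[(B2)] There is a compact set $D\subset\Omega$ such that
$\sigma\ge\sigma_0>0$ in $\Omega\setminus D$.
\item[(B3)] There are a real Lipschitz function $b$ and a constant $\gamma>0$
such that in $\Omega$, in the sense of quadratic forms,
\[
 (X\cdot\nabla)\C\le(b+\kappa-\gamma)\C,\qquad
 X\cdot\nabla\rho\ge(b-\kappa+\gamma)\rho .
\]
\end{itemize}
Assumption (B1) asks for no regularity across the orbits. Assumption (B2)
provides an absorbing layer along $\partial\Omega$; there need be no damping in
$D$. Homogeneous media satisfy (B3) in the conical case, with $b=0$ and
$\gamma=1$. In the parallel case they only achieve $\gamma=0$, so the
configuration of \cite{BDG1} lies exactly on the borderline.

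We measure the overlap by a number $\delta>0$ such that
$|\nabla\vartheta_j|\le1/\delta$ in $\Omega$ for all $j$. We put $N'=N$ for the
alternating method and $N'=1$ for the parallel method.

\begin{theorem}[Frequency-independent iteration count]\label{th:high}
In setting (B), assume (B1)--(B3). There is a constant $C_0$, independent of the
decomposition, with the following property. For each decomposition put
$n_0=3+\lfloor C_0N'/\delta\rfloor$. Then there are $\omega_0$ and constants
$C_k$ such that, for $\omega\ge\omega_0$, the global and the subdomain problems
are well posed and
\[
 \|T^{n_0}\|\le C_k\,\omega^{-k}\qquad\text{for every }k .
\]
In particular, for all sufficiently large $\omega$ both methods converge in $V$
from every initial guess.
\end{theorem}
\begin{proof}
Throughout, $\omega$ is large and $h=\omega^{-1/2}$. Unprimed constants in Steps
1--4 do not depend on the decomposition.

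\emph{Step 1: holomorphic coefficients.} As in the theory of resonances for
nonanalytic potentials \cite{MRS}, we first approximate the coefficients. Let
$g$ be a real Schwartz function whose Fourier transform has compact support and
equals $1$ near $0$. Then $g$ is entire, $\int g=1$, and its higher moments
vanish. Put
\[
 \mathsf c(z,x)=\frac1h\int_\R g\Big(\frac{z-t}{h}\Big)\,\mathsf c(F_tx)\,dt .
\]
The derivative $\partial_z^k\mathsf c(z,x)$ is given by the same formula with
$(X\cdot\nabla)^k\mathsf c$ under the integral. By (B1), it is bounded uniformly
in $\omega$ for $|\im z|<\tau:=2h$. By Taylor's formula, it differs from
$(X\cdot\nabla)^k\mathsf c(x)$ by $O(\omega^{-\infty})$ at $z=0$. Until Step 5
we use the coefficients $\mathsf c(0,x)$. The results of Section~\ref{sec:2}
apply to them with uniform constants, and they satisfy $\sigma\ge0$, (B2) and
(B3) up to errors $O(\omega^{-\infty})$.

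\emph{Step 2: scaling produces damping.} This step is a variant of the
multiplier argument of Morawetz and Ludwig \cite{ML}. Choose a smooth function
$\zeta$ with values in $[0,1]$ such that $\zeta=0$ on $D$ and
$1-\zeta\in C_c^\infty(\Omega)$. Choose $\eta\in C_c^\infty(\Omega)$ with values
in $[0,1]$ and $\eta=1$ near $\supp(1-\zeta)$. For $\omega^{-1}\le\theta\le h$
put
\[
 p_0=1-\ii\theta\big((d-1)\kappa+b\big),\qquad p=p_0-\ii\theta\beta\zeta^2,
\]
with a constant $\beta>0$ to be chosen. We claim that
\begin{equation}\label{eq:coer}
 -\im a_{\ii\theta\eta}(v,p\bar v)\ge c\,\theta\|v\|_\omega^2,\qquad v\in V .
\end{equation}

Formula \eqref{eq:apsi} also defines a form $a_{\ii\theta}$ for the constant
$\ii\theta$. Expanding it in $\theta$ gives
\begin{align*}
 -\im a_{\ii\theta}(v,p_0\bar v)
 ={}&\theta\int\big((b+\kappa)\C-(X\cdot\nabla)\C\big)\nabla v:\nabla\bar v
 +\theta\omega^2\int\big(X\cdot\nabla\rho+(\kappa-b)\rho\big)|v|^2\\
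 &+\omega^2\int\sigma|v|^2+O(\theta^2+\theta/\omega)\|v\|_\omega^2 .
\end{align*}
By (B2), (B3) and \eqref{eq:korn}, this is at least
$c\theta\|v\|_\omega^2+\sigma_0\omega^2\|\zeta v\|^2$. The coefficients of
$a_{\ii\theta\eta}$ and $a_{\ii\theta}$ differ by $O(\theta)$, and only in the
open set $M\setminus\supp(1-\zeta)$. Hence
\[
 |(a_{\ii\theta\eta}-a_{\ii\theta})(v,p_0\bar v)|\le C\theta\|\zeta v\|_\omega^2 .
\]
Finally, moving one factor $\zeta$ to the first argument and using
\eqref{eq:garding},
\begin{align*}
 -\im a_{\ii\theta\eta}(v,-\ii\theta\beta\zeta^2\bar v)
 &=\theta\beta\re a_{\ii\theta\eta}(v,\zeta^2\bar v)\\
 &\ge\theta\beta\big(c\|\zeta v\|_\omega^2-C_1\omega^2\|\zeta v\|^2
 -C\omega^{-1}\|v\|_\omega^2\big).
\end{align*}
Fix $\beta$ so large that the term $c\theta\beta\|\zeta v\|_\omega^2$ absorbs
$C\theta\|\zeta v\|_\omega^2$. For large $\omega$ we have
$C_1\theta\beta\le\sigma_0$, and the term with $\omega^{-1}$ is negligible.
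Adding the three estimates proves \eqref{eq:coer}.

Multiplication by $p$ is an isomorphism of $V$ and of each $V_j$, with uniform
bounds. Thus $\Lambda(\ii\theta\eta)\le C/\theta$. We take $\theta=\omega^{-1}$
and apply Lemma~\ref{le:cost} with $L=\sup_\Omega|X|$, first from
$\ii\eta/\omega$ to $0$ and then starting from $0$. This gives
\begin{equation}\label{eq:reg3}
 \Lambda(0)\le C\omega,\qquad
 \Lambda(\ii s\vartheta\eta)\le C\omega\,\ee^{C_2\sqrt\omega}
 \quad\text{for }0\le s\le h,\ \vartheta\in\Theta .
\end{equation}
Here $\omega$ is so large that these profiles have norm at most $\epsilon_0$.

\emph{Step 3: the damped iteration contracts.} Let $\psi=\ii h\eta$. We use
exponential weights, following Combes and Thomas \cite{CT}. If $w$ is real and
smooth with $|\nabla w|\le c_2\sqrt\omega$ in $\Omega$, and $c_2\le1$, the form
$a_\psi(\ee^{-w}u,\ee^wv)$ differs from $a_\psi$ by at most $Cc_2h$ in norm. For
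a small fixed $c_2$ it therefore satisfies \eqref{eq:coer} with $\theta=h$ and
half the constant. Its subdomain operators are $\ee^wQ_j(\psi)\ee^{-w}$, which
consequently have norm at most $C/h$.

Take $w_j=\nu\vartheta_j$ with $\nu=c_2\delta\sqrt\omega$, and $w_0=0$. For the
alternating method, multiplication by $\ee^{-w_j}-\ee^{-w_{j-1}}$ maps $V$ into
$V_j$. For the parallel method the same is true of $\ee^{-w_j}-1$, and
$\chi_j\ee^{w_j}=\ee^\nu\chi_j$. Since $Q_j(\psi)$ vanishes on $V_j$, we obtain
respectively
\[
 \ee^\nu T(\psi)=\big(\ee^{w_N}Q_N(\psi)\ee^{-w_N}\big)\cdots
 \big(\ee^{w_1}Q_1(\psi)\ee^{-w_1}\big),\qquad
 \ee^\nu T(\psi)=\sum_j\chi_j\ee^{w_j}Q_j(\psi)\ee^{-w_j}.
\]
In both cases $\|T(\psi)\|\le C'\omega^{N/2}\ee^{-c_2\delta\sqrt\omega}$.

\emph{Step 4: the deformation is paid for only twice.} By \eqref{eq:reg3}, the
chains $0,0,\dots,0$ and $0,\psi,\dots,\psi,0$ are admissible with $\psi_b=0$.
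Lemma~\ref{le:path} gives
\[
 T(0)^{n_0}=T(0,\psi)\,T(\psi)^{n_0-2}\,T(\psi,0).
\]
By \eqref{eq:reg3} and Step 3,
\[
 \|T(0)^{n_0}\|\le C'\omega^{Nn_0}
 \exp\Big(\big(2N'C_2-(n_0-2)c_2\delta\big)\sqrt\omega\Big).
\]
With $C_0=2C_2/c_2$ the coefficient of $\sqrt\omega$ is negative, and the right
side is $O(\omega^{-\infty})$.

\emph{Step 5: the original coefficients.} The original and the approximate forms
differ by $O(\omega^{-\infty})$, and $\Lambda(0)\le C\omega$. By a Neumann
series, the original global and subdomain problems are well posed. Their
operators $Q_j$ have norm $O(\omega)$ and differ from $Q_j(0)$ by
$O(\omega^{-\infty})$. Since $n_0$ does not depend on $\omega$, we conclude that
$\|T^{n_0}-T(0)^{n_0}\|=O(\omega^{-\infty})$.
\end{proof}

The interfaces need not follow the orbits exactly.

\begin{corollary}[Curved interfaces]\label{co:curved}
In Theorem~\ref{th:high}, let the coefficients be smooth up to the boundary, and
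let (B3) hold near $\overline\Omega$. Let $H$ be a smooth diffeomorphism that
preserves $\E$, is the identity outside a compact subset of $M$, and is
sufficiently close to the identity in $C^2$. Then the conclusion also holds for
the subdomains $\Omega\cap H(K_j)$ and the partition of unity
$\chi_j\circ H^{-1}$.
\end{corollary}
\begin{proof}
Pull the problem back by $u\mapsto u\circ H$. The new form is symmetric, and
(B1) and (B2) persist. The new tensor may lose the minor symmetries. However,
the proof uses these and (B3) only through \eqref{eq:korn} and through the lower
bound $c\|v\|_\omega^2$ for the sum of the two coefficients of $\theta$ in Step
2. Both inequalities persist, since the new coefficients and their first
derivatives are uniformly close to the old ones on $H^{-1}(\Omega)$.
\end{proof}

Rays give a heuristic explanation of Theorem~\ref{th:high}. If $\xi$ is the wave
vector, $X\cdot\xi$ is unchanged by reflection and mode conversion at an
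interface, because $X$ is tangent to it. Between reflections, (B3) forces
$X\cdot\xi$ to increase. No ray can therefore keep bouncing across the overlap
without reaching the absorbing layer.

\section{Examples}\label{sec:5}

\paragraph{Two non-parallel interfaces.}
Take the Navier equations with $\E=\R^d$ and a bounded $\Omega$. Let $\sigma$ be
smooth, constant far away, and satisfy (B2). Let $H_1,H_2$ be any two open
half-spaces that cover $\overline\Omega$ and whose boundaries are not parallel.
Place the origin on $\partial H_1\cap\partial H_2$; it then lies outside
$\overline\Omega$. Take $K_2=H_2$, and let $K_1$ be the union of $H_1$ and the
rays that miss $\overline\Omega$. Theorem~\ref{th:high} applies to
$\Omega_j=\Omega\cap H_j$, however small the angle between the interfaces.

\paragraph{Stratified media.}
If $\rho$ is smooth, we may choose $b=X\cdot\nabla\log\rho+\kappa-\gamma$, and
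(B3) becomes $(X\cdot\nabla)(\C/\rho)\le2(\kappa-\gamma)\C/\rho$. For an
isotropic medium this means that
\[
 X\cdot\nabla\log v\le\kappa-\gamma\qquad\text{for }
 v=\sqrt{\mu/\rho}\ \text{ and }\ v=\sqrt{(\lambda+2\mu/d)/\rho}.
\]
In the conical case this is Herglotz's condition $\partial_r(r/v)>0$, familiar
from seismology, for the shear speed and the bulk sound speed. In the parallel
case, take $\E=\R^d$ with $e_1$ pointing upwards. The condition then says that
both speeds have a positive derivative with respect to depth. Under (B1) and
(B2), ordinary decompositions into vertical strips or columns are thus covered.
The top boundary must be absorbing in this case.

\paragraph{An explicit convergence factor.}
All our proofs apply unchanged to antiplane shear waves, that is, to the scalar
equation $-\Delta u-\omega^2u=f$ in the plane. In polar coordinates
$(r,\varphi)$, take two half-planes that overlap in a wedge of angle
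$\alpha\in(0,\pi)$,
\[
 \Omega_1=\{0<\varphi<\pi\},\qquad
 \Omega_2=\{\pi-\alpha<\varphi<2\pi-\alpha\},\qquad
 \Omega=\Omega_1\cup\Omega_2 .
\]
The positive definite operator, multiplied by $r^2$, is
$-\partial_\varphi^2+A$. Here $A=-(r\partial_r)^2+\omega^2r^2$ is self-adjoint
on $L^2(dr/r)$, with spectrum $[0,\infty)$. On the spectral component $A=k^2$,
one alternating iteration multiplies the interface data by
\[
 \left(\frac{\sinh k(\pi-\alpha)}{\sinh k\pi}\right)^2 .
\]
By Theorem~\ref{th:all}(c), the PML iteration has spectral radius exactly
$(1-\alpha/\pi)^2$ at every frequency. This tends to $1$ as the interfaces
become parallel, in agreement with the stagnation predicted by Fourier analysis.

\section{Conclusion}\label{sec:6}

The failure of the classical Schwarz method for time-harmonic elastic waves is
not a property of Dirichlet transmission conditions alone. On conical
decompositions of media that are constant along rays, the alternating method
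converges locally at every frequency, and its PML version has the nonzero
spectrum of the iteration for a positive definite problem. On bounded domains
satisfying (B1)--(B3), the alternating and the parallel method reach an error
$O(\omega^{-\infty})$ in a number of iterations independent of $\omega$.

These results concern the continuous problem, and we have not studied
discretization. In Theorem~\ref{th:high} the decomposition is fixed as $\omega$
grows, and free surfaces must be tangent to the orbits. It would be useful to
allow an overlap that shrinks with the wavelength, and to decide whether the
logarithmic delay in Theorem~\ref{th:all} is necessary.

\end{document}
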